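# Existence of stochastic LPV processes with prescribed covariances under white-noise scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which word-indexed sequences are covariance sequences of the processes used in stochastic realization of *Linear Parameter-Varying* (LPV) systems with i.i.d. white scheduling. Unlike in the time-invariant case, positive definiteness is not sufficient. The missing condition is uniform integrability of a sequence of predictor variances, and for finite Hankel rank it reduces to linear algebra. The answer depends on the whole scheduling law. If a normalized law has a finite third moment, then its set of covariance sequences is contained in that of no other normalized law, and the exponent three cannot be lowered. We also show that the covariances of a mean-square stable model can force an infinite fourth moment on every process that has them.

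*Keywords:* Linear Parameter-Varying systems, stochastic realization, covariance sequences.

## 1. Introduction

Covariance realization is a standard way of obtaining state-space models of stochastic processes. It was extended to bilinear systems with white inputs by Desai (1986) and Frazho (1986), to generalized bilinear systems by Petreczky and Vidal (2018), and to LPV systems with exogenous inputs by Mejari and Petreczky (2019). Innovation forms, minimality and switched systems were studied further by Rouphael et al. (2022, 2024). The processes of this theory are called *Zero Mean Wide Sense Stationary w.r.t. Inputs* (ZMWSSI). Their covariances are indexed by words, and the realization algorithms use nothing but these covariances.

The realization theorems start from a process. In the time-invariant case one may equally start from a sequence, since every positive definite sequence is the covariance of a stationary Gaussian process. In this paper, we ask whether this remains true in the presence of scheduling. One might expect so, because the relevant Gram matrices involve only the second moments of the scheduling. The answer is negative. For i.i.d. white scheduling, normalized to unit variance, we prove the following.

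- A sequence is a covariance sequence if and only if it is positive definite and its predictor variances are uniformly integrable (Theorem 1).
- For positive definite sequences of finite Hankel rank, this is a finite test on the Ho-Kalman matrices (Theorem 2).
- For finite Hankel rank and scheduling with a finite $q$-th moment, $q>2$, there is a number $\rho_q$ such that $\rho_q>1$ forces an infinite $q$-th moment of the process. If $\rho_q<1$ and the sequence is coercive, a finite $q$-th moment is attainable (Theorem 3).
- If a scheduling law has a finite third moment, then for any other law it admits a covariance sequence which is impossible under that other law. No lower moment suffices (Theorem 4).

The closest earlier results concern operators. Popescu (1996) represents every positive definite function on words by isometries with orthogonal ranges, whose Wold decomposition is due to Frazho (1982) and Popescu (1989). Jury et al. (2022) describe the rational case. These results do not ask that the isometries be multiplications by independent random variables with a given law. That requirement produces the obstruction, which to our knowledge has not been studied.

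Several tools are borrowed. Our martingales are of the type that defines the measures of Kusuoka (1989); see also Dutkay and Jorgensen (2014). The finite test uses the invariant subspace iteration of Protasov and Voynov (2017). The proof of Theorem 4 uses the entropy threshold of multiplicative cascades and the random energy model (Kahane and Peyrière, 1976; Derrida, 1981), a category argument in the style of Simon (1995), and Lindeberg's replacement method. Heavy tails of a given random recursion are classical (Kesten, 1973), whereas Theorem 3 concerns all processes with given covariances.

Section 2 states the problems, and Section 3 collects properties of covariance sequences. Section 4 gives the existence theorem. Section 5 treats finite Hankel rank, Section 6 compares scheduling laws, and Section 7 contains an example. The proofs are in Appendix A.

**Notation.** Let $d\ge2$ and $\Sigma=\{1,\dots,d\}$. We write $\Sigma^*$ for the set of words, $\Sigma^+$ for the nonempty words, $\epsilon$ for the empty word and $|w|$ for length. For matrices or operators $\{A_\sigma\}_{\sigma\in\Sigma}$, a word $w=\sigma_1\cdots\sigma_k$ and $\xi\in\mathbb R^d$, put
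$$A_w=A_{\sigma_k}\cdots A_{\sigma_1},\qquad A_\epsilon=I,\qquad A(\xi)=\sum_\sigma\xi_\sigma A_\sigma .$$
Hilbert spaces are real. Norms of matrices and operators are Hilbert-Schmidt norms, and $\|F\|_q=(E\|F\|^q)^{1/q}$. A matrix is *Schur* if its spectral radius is less than one. The time axis is $\mathbb Z$.

## 2. Problem formulation

**Assumption 1 (White noise scheduling).** The process $\mu$ is i.i.d. in $\mathbb R^d$, with $\mu_1(t)=1$ and $E[\mu(t)\mu(t)^T]=I_d$. We call the law $\nu$ of $\mu(t)$ a *white law*.

This is the scheduling of Mejari and Petreczky (2019), with uncorrelated components scaled to unit second moment. For a process $y$ in $\mathbb R^{n_y}$ and $w=\sigma_1\cdots\sigma_k$, put
$$\mu_w(t)=\mu_{\sigma_1}(t-k+1)\cdots\mu_{\sigma_k}(t),\qquad z^y_w(t)=y(t-k)\,\mu_w(t-1),\tag{1}$$
with $\mu_\epsilon=1$ and $z^y_\epsilon=y$.

**Definition 1 (ZMWSSI; Petreczky and Vidal, 2018).** The process $y$ is ZMWSSI if

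- (a) for each $t$, the families $\{y(s)\}_{s\le t}$ and $\{\mu(s)\}_{s\ge t}$ are conditionally independent given $\{\mu(s)\}_{s<t}$;
- (b) the processes $z_w^y$, $w\in\Sigma^*$, are zero mean, square integrable and jointly wide sense stationary.

Its *covariance sequence* is
$$\Psi(w)=E[y(t)z_w^y(t)^T],\qquad w\in\Sigma^*.\tag{2}$$

Under Assumption 1, (a) says that $\{\mu(s)\}_{s\ge t}$ is independent of the $\sigma$-algebra $\mathcal F_t$ generated by $\{y(s),\mu(s-1)\}_{s\le t}$. In our convention, $\Psi(\epsilon)$ is the variance of $y$. The cited papers also require $y(t)\mu_w(t-1)$ to be square integrable. This is automatic for bounded scheduling, and we do not impose it.

For a fixed $n_y$, let $\mathcal C(\nu)$ be the set of covariance sequences of ZMWSSI processes, on any probability space, whose scheduling has law $\nu$.

**Problem 1 (Existence problem).** Characterize $\mathcal C(\nu)$.

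**Problem 2 (Comparison problem).** Determine when $\mathcal C(\nu)\subseteq\mathcal C(\nu')$.

## 3. Properties of covariance sequences

Since $z^y_{w\sigma}(t+1)=z^y_w(t)\mu_\sigma(t)$ and $\mu(t)$ is independent of $\mathcal F_t$, the matrix $E[z^y_v(t)z^y_w(t)^T]$ equals
$$T(v,w)=\begin{cases}\Psi(s),&w=sv,\\ \Psi(s)^T,&v=sw,\\ 0,&\text{otherwise.}\end{cases}\tag{3}$$

**Definition 2 (Positive definite sequence).** A map $\Psi:\Sigma^*\to\mathbb R^{n_y\times n_y}$ with $\Psi(\epsilon)$ symmetric is *positive definite* if $\sum_{v,w}c_v^TT(v,w)c_w\ge0$ for every finitely supported family of vectors $(c_v)$. It is *coercive* if this sum is at least $\kappa\sum_v\|c_v\|^2$ for some fixed $\kappa>0$.

Every covariance sequence is positive definite. For any positive definite $\Psi$, there are a Hilbert space $H$ and maps $Z_w:\mathbb R^{n_y}\to H$, whose ranges span a dense subspace, with $Z_v^*Z_w=T(v,w)$. Write $Z=Z_\epsilon$. As $T(v\sigma,w\sigma')=\delta_{\sigma\sigma'}T(v,w)$, the rule $V_\sigma Z_w=Z_{w\sigma}$ defines operators with
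$$V_\sigma^*V_{\sigma'}=\delta_{\sigma\sigma'}I,\qquad Z_w=V_wZ,\qquad \Psi(w)=Z^*V_wZ .\tag{4}$$

**Definition 3 (Predictor variance).** For $k\ge1$ and $\xi^1,\dots,\xi^k\in\mathbb R^d$, put
$$S_k^\Psi(\xi^1,\dots,\xi^k)=\|V(\xi^k)^*\cdots V(\xi^1)^*Z\|^2 .\tag{5}$$
When the arguments are omitted, they are $\xi^j=\mu(-j)$.

Put $\xi_w=\xi^k_{\sigma_1}\cdots\xi^1_{\sigma_k}$, so that $V(\xi^k)^*\cdots V(\xi^1)^*=\sum_{|w|=k}\xi_wV_w^*$. The identity $\|g\|^2=\sup_h(2\langle g,h\rangle-\|h\|^2)$ expresses (5) directly through $\Psi$:
$$S_k^\Psi=\sum_{i=1}^{n_y}\sup_{(c_v)}\Big\{2\sum_v\sum_{|w|=k}\xi_w\,(\Psi(vw)c_v)_i-\sum_{v,v'}c_v^TT(v,v')c_{v'}\Big\}.\tag{6}$$

To explain the name, suppose that $y$ has covariance sequence $\Psi$, and project $y(0)$ on the span of the components of $\{z_w^y(0)\}_{|w|\ge k}$. Then $S^\Psi_k$ is the conditional second moment of this predictor given $\mu(-1),\dots,\mu(-k)$; see the proof of Lemma 1. Formula (6), however, makes sense without any process.

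## 4. Decomposition of covariance sequences and existence of a process

The operators $\Pi_k=\sum_{|w|=k}V_wV_w^*$ are orthogonal projections, and they decrease to a projection $\Pi$. Since $\Pi_{k+1}V_\sigma=V_\sigma\Pi_k$, the limit commutes with every $V_\sigma$ and $V_\sigma^*$. This gives the Wold decomposition
$$\Psi(w)=\underbrace{Z^*V_w(I-\Pi)Z}_{\Psi^r(w)}+\underbrace{Z^*V_w\Pi Z}_{\Psi^p(w)}\tag{7}$$
into a *regular* and a *predictable* part. Define
$$M_k=\|V(\mu(-k))^*\cdots V(\mu(-1))^*\Pi Z\|^2,\qquad M_0=\operatorname{tr}\Psi^p(\epsilon).$$
We have $E[V(\mu(t))V(\mu(t))^*]=\Pi_1$, which is the identity on $\Pi H$. Hence $M_k$ is a nonnegative martingale. Let $M_\infty$ be its almost sure limit.

**Theorem 1 (Existence).** *Let $\nu$ be a white law and let $\Psi$ be positive definite. The following are equivalent:*

1. *$\Psi\in\mathcal C(\nu)$;*
2. *the sequence $(S_k^\Psi)_{k\ge1}$ is uniformly integrable under $\nu$;*
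3. *$E_\nu M_\infty=M_0$.*

*In that case $y$ can be chosen so that $(y,\mu)$ is strictly stationary and $y$ is centered Gaussian conditionally on $\mu$.*

The proof is given in Appendix A.1.

**Remark 1.** The proof also shows that $\Psi^r\in\mathcal C(\nu)$ for every white law, and that every positive definite sequence is a pointwise limit of elements of $\mathcal C(\nu)$. Thus the pointwise closure of $\mathcal C(\nu)$ does not depend on $\nu$.

## 5. Sequences of finite Hankel rank

In this section, $\Psi$ is positive definite and has a representation
$$\Psi(\sigma w)=CA_wG_\sigma,\qquad \sigma\in\Sigma,\ w\in\Sigma^*,\tag{8}$$
with $A_\sigma\in\mathbb R^{n\times n}$ and $n\geq1$ minimal. These are the matrices returned by the Ho-Kalman step of Mejari and Petreczky (2019). Minimality is equivalent to *reachability* and *observability*: the columns of the matrices $A_wG_\sigma$ span $\mathbb R^n$, and so do those of the matrices $A_w^TC^T$ (Petreczky and Vidal, 2018).

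### 5.1 Existence test

On symmetric matrices, define
$$\mathcal L_\xi(P)=A(\xi)PA(\xi)^T,\qquad \mathcal L(P)=\sum_\sigma A_\sigma PA_\sigma^T,\qquad \mathcal L^*(X)=\sum_\sigma A_\sigma^TXA_\sigma .$$
By Lemma 4 below, the powers of $\mathcal L$ are bounded. So the limits
$$P_*=\lim_{N\to\infty}\frac1N\sum_{k<N}\mathcal L^k(I),\qquad X_*=\lim_{N\to\infty}\frac1N\sum_{k<N}(\mathcal L^*)^k(I)$$
exist. They are the images of $I$ under the spectral projections for the eigenvalue $1$.

**Theorem 2 (Finite rank).** *Let $\nu$ be a white law, and let $\Psi$ be positive definite with minimal representation (8). Then $\Psi\in\mathcal C(\nu)$ if and only if*
$$\operatorname{tr}\big[X_*\,\mathcal L_{\xi^1}\cdots\mathcal L_{\xi^k}(P_*)\big]=\operatorname{tr}[X_*P_*]\tag{9}$$
*for all $k\ge1$ and all $\xi^1,\dots,\xi^k\in\operatorname{supp}\nu$. Algorithm 1 decides this condition.*

> **Algorithm 1. Existence test for a positive definite sequence of finite rank.**
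>
> **Input:** The matrices $A_\sigma$ of (8); a finite set $\Xi\subseteq\operatorname{supp}\nu$ such that $\{\xi\xi^T\}_{\xi\in\Xi}$ and $\{\xi\xi^T\}_{\xi\in\operatorname{supp}\nu}$ have the same span.
>
> 1. Compute $P_*$ and $X_*$.
> 2. Let $\mathcal W$ be the span of the matrices $\mathcal L_\xi(P_*)-P_*$, $\xi\in\Xi$.
> 3. Replace $\mathcal W$ by $\mathcal W+\sum_{\xi\in\Xi}\mathcal L_\xi\mathcal W$ until it stops growing. At most $n(n+1)/2$ rounds are needed.
>
> **Output:** "Yes" if $\operatorname{tr}(X_*W)=0$ for all $W\in\mathcal W$, and "no" otherwise.

**Corollary 1.** *In Theorem 2, suppose that the matrices $\xi\xi^T$, $\xi\in\operatorname{supp}\nu$, span all symmetric matrices. This holds if $(\mu_2,\dots,\mu_d)$ has a density. Then*
$$\Psi\in\mathcal C(\nu)\iff X_*A_\sigma=0\quad\text{for all }\sigma\ge2 .$$
*Moreover, if $\Psi\in\mathcal C(\nu)$, then $\sum_\sigma A_\sigma\otimes A_\sigma$ is Schur if and only if $A_1$ is Schur.*

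The proofs are given in Appendix A.2. For such scheduling, mean-square stability of the covariance realization of a process is therefore decided by the single matrix $A_1$.

### 5.2 Moments forced by the covariances

If $\sum_\sigma A_\sigma\otimes A_\sigma$ is Schur, then $X_*=0$ and (9) always holds. The obstruction reappears in this stable case when we ask for more than two moments.

Let $2<q<\infty$, and let $\nu$ have a finite $q$-th moment. Put
$$N_k=\inf\big\{\|F\|_q:\ E[F\mu_w(-1)]=A_w\ \text{for all }|w|=k\big\},\tag{10}$$
where $F$ ranges over the $n\times n$ matrix functions of $\mu(-1),\dots,\mu(-k)$. The product $A(\mu(-1))\cdots A(\mu(-k))$ is admissible, so $N_k$ is finite. Multiplying admissible functions on consecutive time blocks gives $N_{k+l}\le N_kN_l$. Hence $\rho_q=\lim_k N_k^{1/k}$ exists.

**Theorem 3 (Moments).** *Let $2<q<\infty$, let $\nu$ be a white law with a finite $q$-th moment, and let $\Psi$ be positive definite with minimal representation (8).*

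1. *If $\rho_q>1$, then every ZMWSSI process with covariance sequence $\Psi$ has $E\|y(t)\|^q=\infty$ for all $t$.*
2. *If $\rho_q<1$ and $\Psi$ is coercive, then some strictly stationary ZMWSSI process with covariance sequence $\Psi$ has $E\|y(t)\|^q<\infty$.*

The proof is given in Appendix A.3. We make no claim for $\rho_q=1$.

## 6. Dependence on the scheduling law

By Corollary 1, all white laws for which $(\mu_2,\dots,\mu_d)$ has a density share the same covariance sequences of finite rank. Without the rank restriction, the situation is the opposite.

**Theorem 4 (Rigidity).** *Fix $d\ge2$ and $n_y\ge1$.*

1. *Let $\nu$ be a white law with a finite third absolute moment, and let $\nu'\ne\nu$ be any white law. There is a coercive $\Psi\in\mathcal C(\nu)$ which agrees on $\Sigma^+$ with no element of $\mathcal C(\nu')$. In particular, $\mathcal C(\nu)\not\subseteq\mathcal C(\nu')$.*
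2. *For every $r\in(2,3)$ there are white laws $\nu,\nu'$ with finite $r$-th absolute moments such that $\mathcal C(\nu)\subsetneq\mathcal C(\nu')$.*

The proof is given in Appendix A.4. It detects the law through the entropies
$$h_\nu(a)=E_\nu\big[(a^T\mu)^2\log(a^T\mu)^2\big]\in[0,\infty],\qquad \|a\|=1 .$$
A single inequality $h_\nu(a)<h_{\nu'}(a)$ yields a sequence that is possible under $\nu$ and impossible under $\nu'$. The third moment guarantees that such an $a$ exists.

## 7. Example

Let $d=2$, $n_y=1$ and $0<|a|\le1$. Put $\Psi(w)=a^{|w|}$ if $w$ contains no letter $1$, and $\Psi(w)=0$ otherwise. Then $n=1$, $A_1=0$ and $A_2=a$. For $|a|<1$ this is the covariance sequence of
$$y(t+1)=a\,\mu_2(t)y(t)+\sqrt{1-a^2}\,e(t+1),\tag{11}$$
where $e$ is i.i.d. standard normal and independent of $\mu$. The quadratic form in Definition 2 equals $(1-a^2)\|(I-aB)^{-1}c\|^2$, where $B$ is the isometry of $\ell^2(\Sigma^*)$ which prefixes the letter $2$. Hence $\Psi$ is coercive.

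For $|a|=1$, the sequence is positive definite by passage to the limit. Here $P_*=X_*=1$, and (9) says that $\mu_2^2=1$. Thus a process exists for random signs and for no other white law.

Now let $\mu_2$ be uniform on $[-\sqrt3,\sqrt3]$. After scaling, this is the scheduling in the example of Mejari and Petreczky (2019). Hölder's inequality gives $N_k\ge(|a|/\|\mu_2\|_{4/3})^k$ for $q=4$. Equality holds for $F$ proportional to $\prod_j\operatorname{sign}(\mu_2(-j))|\mu_2(-j)|^{1/3}$. So $\rho_4=|a|/a_2$, where
$$a_2=\|\mu_2\|_{4/3}=\sqrt3\,(3/7)^{3/4}\approx0.917 .$$
The particular process (11) has a finite fourth moment exactly when $|a|<a_1=1/\|\mu_2\|_4=(5/9)^{1/4}\approx0.863$.

*Table 1. Processes with covariance sequence $\Psi$ under uniform scheduling.*

| Range of $\lvert a\rvert$ | Conclusion |
|---|---|
| $(0,a_1)$ | Process (11) has a finite fourth moment. |
| $[a_1,a_2)$ | Process (11) does not, but another process does. |
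| $(a_2,1)$ | Processes exist, and all have infinite fourth moment. |
| $1$ | No process exists. |

The same Hölder bound applies to every sequence (8) with $n=1$, $|A_2|>a_2$ and $A_1^2+A_2^2<1$. So the third case occurs on an open set of mean-square stable first-order models.

## 8. Conclusion

We characterized the covariance sequences of ZMWSSI processes under i.i.d. white scheduling, and gave a finite test for positive definite sequences of finite Hankel rank. Although these sequences are second-order objects, the set of attainable ones determines any scheduling law with a finite third moment. For stable models, the covariances alone can rule out a finite fourth moment of the output.

## Appendix A. Proofs

We use two observations throughout. First, a zero mean square integrable process with property (a) is ZMWSSI as soon as (2) does not depend on $t$. This follows from (3) and $z^y_w(t)=z^y_{w1}(t+1)$. Second, suppose that two ZMWSSI processes are independent and centered conditionally on $\mu$. Then their sum is ZMWSSI, and the covariance sequences add.

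### A.1 Proof of Theorem 1

**Lemma 1.** *Let $y$ be ZMWSSI with covariance sequence $\Psi$. There are isometries $J_t:H\to L^2(\mathcal F_t)$ with*
$$J_tZ_wa=a^Tz^y_w(t),\qquad J_tV_wg=\mu_w(t-1)\,J_{t-|w|}g .$$
*For every $h\in H$, the variables $\|V(\mu(-k))^*\cdots V(\mu(-1))^*h\|^2$, $k\ge1$, are uniformly integrable.*

*Proof.* By (3), the first formula defines an isometry. The second holds on the ranges of the $Z_v$. It extends to $H$ because multiplication by $\mu_w(t-1)$ is isometric on $L^2(\mathcal F_{t-|w|})$. Therefore
$$J_0\Pi_kh=\sum_{|w|=k}\mu_w(-1)\,J_{-k}V_w^*h .$$
As $\mu(-1),\dots,\mu(-k)$ are independent of $\mathcal F_{-k}$,
$$E\big[(J_0\Pi_kh)^2\mid\mu(-1),\dots,\mu(-k)\big]=\Big\|\sum_{|w|=k}\mu_w(-1)V_w^*h\Big\|^2 .$$
The sequence $J_0\Pi_kh$ converges in $L^2$, so its squares are uniformly integrable. Conditional expectations preserve uniform integrability. ∎

By a *kernel* we mean a family $\{R(t,s)\}_{t,s\in\mathbb Z}$ of integrable $n_y\times n_y$ random matrices with three properties:

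- the block matrix $(R(t,s))$ is almost surely symmetric and positive semidefinite;
- $R(t,s)$ is a function of $\{\mu(j):j<\max(t,s)\}$;
- $R(t+1,s+1)$ is obtained from $R(t,s)$ by shifting $\mu$ one step.

**Lemma 2.** *Let $R$ be a kernel. Conditionally on $\mu$, let $y$ be centered Gaussian with covariance $R$. Then $y$ is ZMWSSI, $(y,\mu)$ is strictly stationary, and the covariance sequence is*
$$\Psi_R(w)=E[\mu_w(-1)R(0,-|w|)].$$
*If kernels $R_j$ converge entrywise in $L^1$, then their limit $R$ is a kernel and $\Psi_{R_j}\to\Psi_R$ pointwise.*

*Proof.* The conditional law of $\{y(s)\}_{s\le t}$ given $\mu$ depends only on $\{\mu(s)\}_{s<t}$, which is property (a). Stationarity follows from the shift property. The product $y(0)z_w^y(0)^T$ is integrable, and conditioning on $\mu$ gives the formula.

The three properties of a kernel pass to $L^1$ limits. For $|w|=k$, positivity gives
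$$2\|\mu_w(-1)R_j(0,-k)\|\le\operatorname{tr}R_j(0,0)+\mu_w(-1)^2\operatorname{tr}R_j(-k,-k).$$
The two factors of the last term are independent, so the right side converges in $L^1$. Thus $\mu_w(-1)R_j(0,-k)$ is uniformly integrable and converges in probability. Its mean therefore converges. ∎

**Lemma 3.** *Let $\Psi$ be positive definite. There are $m\le n_y$ and an isometry $U:\mathbb R^m\to H$ such that, with $K_v=Z^*V_vU$, the process*
$$y^r(t)=\sum_{v\in\Sigma^*}K_vz_v^e(t)$$
*is ZMWSSI with covariance sequence $\Psi^r$. Here $e$ is i.i.d. standard normal in $\mathbb R^m$ and independent of $\mu$.*

*Proof.* The space $\Pi_1H$ is the closed span of the ranges of $Z_w$, $w\ne\epsilon$. Its codimension $m$ is thus at most $n_y$. Write $I-\Pi_1=UU^*$. Summing the differences $\Pi_k-\Pi_{k+1}$ gives
$$I-\Pi=\sum_vV_vUU^*V_v^* .$$
Hence $\sum_v\|K_v\|^2<\infty$ and $\Psi^r(w)=\sum_vK_{vw}K_v^T$.

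The components of the $z_v^e(t)$ are orthonormal, so the series for $y^r(t)$ converges in $L^2$. Property (a) is clear. Since $z_w^{y^r}(t)=\sum_vK_vz^e_{vw}(t)$, the covariance sequence is $\Psi^r$. ∎

*Proof of Theorem 1.* Since $\Pi$ commutes with each $V_\sigma^*$, the difference $S_k^\Psi-M_k$ is nonnegative and has mean $\|(\Pi_k-\Pi)Z\|^2$, which tends to zero. So condition 2 is equivalent to uniform integrability of $M_k$. For a nonnegative martingale, that is equivalent to condition 3. Lemma 1 shows that 1 implies 2.

Assume that $M_k$ is uniformly integrable. For $r\le t$, put
$$Y_{t,r}=V(\mu(r))^*\cdots V(\mu(t-1))^*\Pi Z,\qquad Y_{t,t}=\Pi Z .$$
As $r$ decreases from $\min(t,s)$, the matrices $Y_{t,r}^*Y_{s,r}$ form a martingale for the $\sigma$-algebras generated by $\{\mu(j)\}_{j\ge r}$. It is dominated by $\|Y_{t,r}\|^2+\|Y_{s,r}\|^2$, a sum of shifted copies of $M_{t-r}$ and $M_{s-r}$. Hence
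$$R(t,s)=\lim_{r\to-\infty}Y_{t,r}^*Y_{s,r}$$
exists almost surely and in $L^1$. It is a limit of Gram matrices and has the other two properties of a kernel by construction. For $|w|=k$, the martingale property gives
$$\Psi_R(w)=E[\mu_w(-1)Y_{0,-k}^*\Pi Z]=Z^*\Pi V_w\Pi Z=\Psi^p(w).$$
Add the process of Lemma 2 to that of Lemma 3, taking them independent conditionally on $\mu$. The sum has covariance sequence $\Psi$ and the stated properties. ∎

To obtain the approximation in Remark 1, replace $R$ by the kernel $L^{-1}\sum_rY_{t,r}^*Y_{s,r}$, summed over $\max(t,s)-L<r\le\min(t,s)$. No uniform integrability is needed. Its covariance sequence is $(1-|w|/L)^+\Psi^p(w)$, which tends to $\Psi^p(w)$.

### A.2 Proof of Theorem 2 and Corollary 1

**Lemma 4.** *There is an injective linear map $\Theta:\mathbb R^n\to\Pi_1H$ with*
$$\Theta C^T=\Pi_1Z,\qquad \Theta A_\sigma^T=\Pi_1V_\sigma^*\Theta .\tag{A.1}$$
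*With $P_0=\Theta^*\Theta\succ0$, the matrices $\mathcal L^k(P_0)$ decrease to $P_\infty=\Theta^*\Pi\Theta$. In particular, the powers of $\mathcal L$ are bounded.*

*Proof.* Define $\Theta u$ as the vector $g\in\Pi_1H$ such that $Z_{\sigma v}^*g=G_\sigma^TA_v^Tu$ for all $\sigma$ and $v$. There is at most one such vector, because the ranges of the $Z_{\sigma v}$ span a dense subspace of $\Pi_1H$. For $u=A_w^TC^Ta$, equations (4) and (8) show that $g=\Pi_1V_w^*Za$ qualifies.

Observability now gives existence for all $u$, and reachability gives injectivity. Equation (A.1) follows from this formula and $V_\sigma^*\Pi_1=V_\sigma^*$. By induction, $\mathcal L^k(P_0)=\Theta^*\Pi_{k+1}\Theta$. Since $\mathcal L$ preserves the semidefinite order and $P_0\succ0$, its powers are bounded. ∎

Let $\mathcal P$ be the Cesàro limit of the powers of $\mathcal L$. It preserves order and projects onto the fixed points of $\mathcal L$. Moreover, $P_*=\mathcal P(I)$, $X_*=\mathcal P^*(I)$ and $P_\infty=\mathcal P(P_0)$. Consequently, for some $c>0$,
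$$P_\infty\preceq cP_*,\qquad\text{and}\qquad \operatorname{tr}(X_*\Delta)=\operatorname{tr}\Delta\ \text{ whenever }\mathcal L(\Delta)=\Delta.\tag{A.2}$$

*Proof of Theorem 2.* The matrices $\Gamma_k=\mathcal L_{\mu(-1)}\cdots\mathcal L_{\mu(-k)}(P_*)$ form a positive semidefinite martingale. Let $\Gamma$ be its almost sure limit, and put $D_k=\operatorname{tr}(X_*\Gamma_k)$.

Suppose that $\Psi\in\mathcal C(\nu)$. By (A.1),
$$\operatorname{tr}\mathcal L_{\mu(-1)}\cdots\mathcal L_{\mu(-k)}(P_0)=\|\Pi_1V(\mu(-k))^*\cdots V(\mu(-1))^*\Theta\|^2 .$$
This sequence is uniformly integrable by Lemma 1, and it dominates a positive multiple of $D_k$. Hence $D_k$ converges in $L^1$ to a variable $D$.

Since $\mathcal L^*(X_*)=X_*$, for $k>j$ we have
$$E[D_k\mid\mu(s),\,s<-j]=\operatorname{tr}\big[X_*\mathcal L_{\mu(-j-1)}\cdots\mathcal L_{\mu(-k)}(P_*)\big].$$
Letting $k\to\infty$ shows that $E[D\mid\mu(s),\,s<-j]$ has the same law as $D$. As $j\to\infty$, it converges to $ED$, by backward martingale convergence and Kolmogorov's zero-one law. So $D$ is constant, and $D_k=D_0$ almost surely for every $k$. Continuity gives (9) on the support.

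Conversely, assume (9). By Fatou's lemma, $\Delta=P_*-E\Gamma\succeq0$. We have $\Gamma=\mathcal L_{\mu(-1)}(\Gamma')$, where $\Gamma'$ is a copy of $\Gamma$ independent of $\mu(-1)$. Hence $\mathcal L(\Delta)=\Delta$, and (A.2) and (9) give $\operatorname{tr}\Delta=\operatorname{tr}(X_*\Delta)=0$. Thus $E\Gamma=P_*$, and $\operatorname{tr}\Gamma_k$ is uniformly integrable. Multiplying (A.1) by $\Pi$ gives
$$M_k=\operatorname{tr}\big[C\,\mathcal L_{\mu(-1)}\cdots\mathcal L_{\mu(-k)}(P_\infty)\,C^T\big]\le c\|C\|^2\operatorname{tr}\Gamma_k .$$
Theorem 1 now gives $\Psi\in\mathcal C(\nu)$.

Finally, all matrices $\xi\xi^T$ with $\xi\in\operatorname{supp}\nu$ have upper left entry $1$. Each is therefore an affine combination of those indexed by $\Xi$, and $\mathcal L_\xi$ is the same affine combination. So it suffices to check (9) on $\Xi$. The final space $\mathcal W$ is spanned by the matrices $\mathcal L_{\xi^1}\cdots\mathcal L_{\xi^{k-1}}(\mathcal L_{\xi^k}(P_*)-P_*)$ with $\xi^j\in\Xi$. By telescoping, (9) says exactly that $X_*$ is orthogonal to $\mathcal W$. ∎

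*Proof of Corollary 1.* Assume (9). The linear functional
$$Q\mapsto\sum_{\sigma,\sigma'}Q_{\sigma\sigma'}\operatorname{tr}(X_*A_\sigma P_*A_{\sigma'}^T)-Q_{11}\operatorname{tr}(X_*P_*)$$
vanishes at $\xi\xi^T$ for $\xi\in\operatorname{supp}\nu$, hence on all symmetric matrices. So for $\sigma\ge2$, the matrix $B_\sigma=A_\sigma^TX_*A_\sigma$ satisfies $\operatorname{tr}(B_\sigma P_*)=0$. Also $0\preceq B_\sigma\preceq X_*$. Therefore
$$\operatorname{tr}(B_\sigma P_0)\le c\operatorname{tr}(B_\sigma P_*)+\operatorname{tr}\big(X_*(P_0-P_\infty)\big)=0,$$
where the last trace vanishes because $\mathcal P^*(X_*)=X_*$. Hence $B_\sigma=0$ and $X_*A_\sigma=0$.

Conversely, if $X_*A_\sigma=0$ for $\sigma\ge2$, then $A(\xi)^TX_*A(\xi)=A_1^TX_*A_1=\mathcal L^*(X_*)=X_*$ on the support. This implies (9).

If in addition $A_1$ is Schur, then $X_*=A_1^TX_*A_1$ forces $X_*=0$. By (A.2), $P_\infty=0$. Thus $\sum_{|w|=k}\|A_w\|^2\to0$, which says that $\sum_\sigma A_\sigma\otimes A_\sigma$ is Schur. The reverse implication holds because $\|A_1^k\|^2$ is one term of this sum. ∎

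### A.3 Proof of Theorem 3

*Part 1.* Suppose that $\|y(t)\|_q<\infty$ for some $t$. After a shift of time, $t=0$. Fix $u\in\Sigma^*$, $v\in\Sigma^+$ and $k\geq1$. Let $\mathcal G$ be generated by $\mu(-|u|-1),\dots,\mu(-|u|-k)$, and put
$$F=E\big[y(0)\,\mu_u(-1)\,z^y_v(-|u|-k)^T\mid\mathcal G\big].$$
Then $E[F\mu_w(-|u|-1)]=\Psi(vwu)$ for $|w|=k$. The vector $\mu_u(-1)z_v^y(-|u|-k)$ is independent of $\mathcal G$ and has second moment $\operatorname{tr}\Psi(\epsilon)$. The conditional Cauchy-Schwarz and Jensen inequalities give
$$\|F\|_q\le\|y(0)\|_q\sqrt{\operatorname{tr}\Psi(\epsilon)} .$$
By reachability and observability, each entry of $A_w$ is a linear combination of entries of finitely many matrices $\Psi(vwu)$. The pairs $(u,v)$ and the coefficients do not depend on $w$. Shift the corresponding functions $F$ to the block $-1,\dots,-k$ and take the same combinations. This yields $\sup_kN_k<\infty$, so $\rho_q\le1$.

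*Part 2.* For $k\ge2$, take a nearly optimal $F$ in the definition of $N_{k-1}$, and put $F_k=CF\,G(\mu(-k))$. Since $\rho_q<1$, we can arrange that
$$E[F_k\mu_w(-1)]=\Psi(w)\quad(|w|=k),\qquad \|F_k\|_q\le\lambda_k^2,$$
where $\lambda_k>0$ decays geometrically. Let $F_k(t)$ be the same function of $\mu(t-1),\dots,\mu(t-k)$. Take i.i.d. standard normal processes $e_k$ in $\mathbb R^{n_y}$, independent of each other and of $\mu$, and put
$$y'(t)=\sum_{k>m}\big(\lambda_ke_k(t)+\lambda_k^{-1}F_k(t)e_k(t-k)\big).$$
The $k$-th term has $L^q$ norm $O(\lambda_k)$, so the series converges in $L^q$. Conditionally on $\mu$, the terms are independent, and the $k$-th has covariance $F_k(t)$ at lag $k$ and zero at all other positive lags. Hence the covariance sequence $\Psi'$ of $y'$ equals $\Psi$ for $|w|>m$ and vanishes for $1\le|w|\le m$. Moreover, $\Psi'(\epsilon)\preceq2\sum_{k>m}\lambda_k^2I$.

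Bessel's inequality gives $\sum_{|s|=k}\|\Psi(s)\|^2\le\lambda_k^4$. By Cauchy-Schwarz,
$$\Big|\sum_v\sum_{|s|=k}c_v^T\Psi(s)c_{sv}\Big|\le\lambda_k^2\sum_v\|c_v\|^2 .$$
So the quadratic form of $\Psi'$ is at most $4\sum_{k>m}\lambda_k^2\sum_v\|c_v\|^2$. By coercivity, $\Psi-\Psi'$ is positive definite for large $m$.

The sequence $\Psi-\Psi'$ vanishes for $|w|>m$. In its Hilbert space we therefore have $V_w^*Z=0$ for $|w|>m$, and so $\Pi Z=0$. Lemma 3 realizes it by a finite sum $\sum_{|v|\le m}K_vz^e_v(t)$, which lies in $L^q$. Take $e$ independent of the $e_k$ and add this process to $y'$. ∎

### A.4 Proof of Theorem 4

**Lemma 5.** *If $\nu\ne\nu'$ are white laws and $\nu$ has a finite third absolute moment, then $h_\nu(a)<h_{\nu'}(a)$ for some unit vector $a$.*

*Proof.* Suppose that $h_{\nu'}\le h_\nu$ everywhere. In particular, both are finite. Fix a unit vector $b$ with $b_1=0$. Let $\alpha$ and $\alpha'$ have the laws of $b^T\mu$ under $\nu$ and $\nu'$. Put $\psi(u)=u^2\log u^2$. With $a=(-u,b_2,\dots,b_d)^T/\sqrt{1+u^2}$,
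$$g(u):=E\psi(\alpha-u)-E\psi(\alpha'-u)=(1+u^2)\big(h_\nu(a)-h_{\nu'}(a)\big)\ge0 .$$
A change of variable shows that, for a constant $c_0$,
$$\int_0^\infty\Big(\cos su-1+\tfrac12s^2u^2\,\mathbf 1_{s\le1}\Big)\frac{ds}{s^3}=c_0u^2+\tfrac14\psi(u).$$
The integral of the absolute value is $O(u^2+|\psi(u)|)$, so Fubini's theorem applies below.

Let $\varphi(s)=Ee^{is\alpha}-Ee^{is\alpha'}$, and let $\gamma$ be an independent standard normal variable. The first two moments of $\alpha$ and $\alpha'$ agree. Hence $|\varphi(s)|\le s^2$ and, for $\tau>0$,
$$Eg(u+\tau\gamma)=4\int_0^\infty\operatorname{Re}\big(\varphi(s)e^{-isu}\big)e^{-\tau^2s^2/2}\frac{ds}{s^3}.\tag{A.3}$$
Since $E\cos s\alpha'\ge1-s^2/2$, we have $\operatorname{Re}\varphi(s)\le s^3\omega(s)$, where
$$\omega(s)=s^{-3}E\big[\cos s\alpha-1+\tfrac12s^2\alpha^2\big].$$
We have $0\le\cos x-1+x^2/2\le\min(|x|^3,x^4)$ and $E|\alpha|^3<\infty$. So $\omega$ is bounded, and $\omega(s)\to0$ as $s\downarrow0$. Taking $u=0$ in (A.3) and multiplying by $\tau$ gives
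$$\frac1{\sqrt{2\pi}}\int g(u)e^{-u^2/2\tau^2}du\le4\int_0^\infty\omega(s/\tau)e^{-s^2/2}ds\longrightarrow0\qquad(\tau\to\infty).$$
As $g\ge0$, monotone convergence yields $g=0$ almost everywhere.

Now take $\tau=1$ in (A.3), and form the second difference in $u$ with step one. It follows that the integrable function $\varphi(s)(1-\cos s)e^{-s^2/2}|s|^{-3}$ on $\mathbb R$ has zero Fourier transform. So $\varphi=0$. This holds for every $b$, and hence $\nu=\nu'$, a contradiction. ∎

**Lemma 6.** *Suppose that $h_\nu(a)<h_{\nu'}(a)$. There are vector-valued functions $f_m(\xi^1,\dots,\xi^{l_m})$, affine in each argument, such that $W_m=\|f_m(\mu(-1),\dots,\mu(-l_m))\|^2$ has mean one under both laws and*
$$W_m\to1\ \text{ in }L^1\text{ under }\nu,\qquad W_m\to0\ \text{ in probability under }\nu'.$$

*Proof.* Choose $h_\nu(a)<c_1<c<c_2<h_{\nu'}(a)$, and put $b=\lceil e^{cm}\rceil$. Split $l_m=bm$ arguments into $b$ blocks of length $m$. Let the $i$-th coordinate of $f_m$ be $b^{-1/2}\prod a^T\xi^j$, with the product taken over block $i$. Then $W_m$ is the average of $b$ independent copies of $Y=\prod_{j=1}^m(a^T\mu(-j))^2$, and $EY=1$.

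Apply the law of large numbers to $\log Y$ under the tilted probability laws $(a^T\xi)^2\nu(d\xi)$ and $(a^T\xi)^2\nu'(d\xi)$. It gives
$$E_\nu[Y;\,Y>e^{c_1m}]\to0,\qquad E_{\nu'}[Y;\,Y\le e^{c_2m}]\to0 .$$

Under $\nu$, discarding the terms above $e^{c_1m}$ changes $W_m$ by $o(1)$ in $L^1$. What remains has mean $1-o(1)$ and variance at most $e^{c_1m}/b\to0$.

Under $\nu'$, the probability that some term exceeds $e^{c_2m}$ is at most $be^{-c_2m}\to0$. The contribution of the other terms has mean $o(1)$. ∎

*Proof of Theorem 4, part 1.* It suffices to treat $n_y=1$, since independent white components can be appended. Let $\Psi_0$ be the covariance sequence of unit white noise, so that $\Psi_0(\epsilon)=1$ and $\Psi_0=0$ on $\Sigma^+$.

Call a process *modulated of depth $k\ge1$* if
$$y(t)=\sum_{|w|=k}\mu_w(t-1)\,\eta_w(t),$$
where $\eta=(\eta_w)_{|w|=k}$ is a zero mean wide sense stationary vector process, independent of $\mu$, with $E\|\eta(t)\|^2=1$. Such a process is ZMWSSI. Its conditional covariance given $\mu$ is the kernel
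$$R(t,s)=\sum_{v,w}\mu_v(t-1)\mu_w(s-1)\,E[\eta_v(t)\eta_w(s)].\tag{A.4}$$
Its covariance sequence $\Psi_R$ involves only second moments of $\mu$. It is therefore the same under $\nu$ and $\nu'$.

Let $\mathcal K$ be the closure of the set of kernels (A.4) for entrywise $L^1$ convergence under $\nu$. This space is completely metrizable. By Lemma 2, $R\mapsto\Psi_R$ is a continuous map from $\mathcal K$ into $\mathcal C(\nu)$. For integers $j\ge1$, put
$$\mathcal U_j=\Big\{R\in\mathcal K:\ E_{\nu'}\big[(S_k^{\Psi_R+j\Psi_0}-j)^+\big]>\tfrac12\ \text{ for some }k\ge1\Big\}.$$
By (6), $S_k^\Psi$ is lower semicontinuous in $\Psi$ for pointwise convergence. Fatou's lemma then shows that $\mathcal U_j$ is open. We prove in three steps that it is dense.

**Step 1: concentrating the variance under $\nu'$.** Let $y$ be modulated of depth $k$, with kernel $R$. Take $f_m$ from Lemmas 5 and 6. Write $f_m(r)$ for its value at $\mu(r-1),\dots,\mu(r-l_m)$, and $W_m(r)=\|f_m(r)\|^2$. Let $e$ be an i.i.d. standard normal vector process independent of $(\mu,\eta)$, and put
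$$\tilde y(t)=y(t)\cdot L^{-1/2}\sum_{r=t-k-L+1}^{t-k}f_m(r)^Te(r).$$
The two factors involve the scheduling at disjoint times. So $\tilde y(t)$ is affine in each scheduling value, with coefficients that are fixed linear combinations of products $\eta_w(t)e_i(t-s)$. It has variance one. Since $\mu_1=1$, it is again modulated.

For $0\le s<L$, its kernel is
$$\tilde R(0,-s)=R(0,-s)\cdot\frac1L\sum_{r=-k-L+1}^{-k-s}W_m(r),$$
and these two factors are independent. Since $E|R(0,-s)|\le1$,
$$E_\nu|\tilde R(0,-s)-R(0,-s)|\le s/L+E_\nu|W_m-1| .$$
Under $\nu'$, the polynomial $\tilde R(0,0)$ has mean one, and it tends to zero in probability as $m\to\infty$ with $L$ fixed. Choose first $L$ and then $m$ large. Then $\tilde R$ is as close to $R$ in $\mathcal K$ as we wish, and
$$E_{\nu'}\big[(\tilde R(0,0)-j)^+\big]=1-E_{\nu'}\min(\tilde R(0,0),j)>\tfrac12 .\tag{A.5}$$

**Step 2: making the coefficients sinusoidal.** Let $k$ and $\eta$ now denote the depth and the coefficient process of $\tilde y$. By Herglotz's theorem,
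$$E[\eta(t)\eta(0)^T]=\operatorname{Re}\int_{[0,\pi]}e^{i\lambda t}\,d\Phi(\lambda)$$
for a measure $\Phi$ with Hermitian positive semidefinite values. Approximate $\Phi$ weakly by a finitely supported measure, split its atoms into matrices of rank one, and perturb them slightly. In this way the covariances of $\eta$ are approximated at each lag by those of processes
$$\sum_{\ell=1}^{\ell_0}\operatorname{Re}\big(c_\ell\,\zeta_\ell\,e^{i\lambda_\ell t}\big).\tag{A.6}$$
Here the frequencies $\lambda_\ell\in(0,\pi)$ are distinct. The complex vectors $c_\ell$ satisfy $\sum_\ell\|c_\ell\|^2=1$, and each has a nonzero entry at the word $1^k$. The real and imaginary parts of the $\zeta_\ell$ are independent standard normal variables.

By (A.4), the kernels converge entrywise in $L^1$ under both laws. We may therefore assume that $\eta$ has the form (A.6), keeping both the closeness to $R$ and (A.5).

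**Step 3: identifying the predictor variance.** Put $\bar y=\tilde y+\sqrt j\,e_0$, where $e_0$ is an independent i.i.d. standard normal process. Its covariance sequence is $\Psi_{\tilde R}+j\Psi_0$. We use the Hilbert space of this sequence and the isometries of Lemma 1.

The process $\bar y-\eta_{1^k}$ has uncorrelated values at times that are at least $k$ apart. Consequently, in $L^2$,
$$\frac2N\sum_{s=-k-N+1}^{-k}e^{-i\lambda_\ell s}\,\bar y(s)\longrightarrow(c_\ell)_{1^k}\,\zeta_\ell .$$
So the real and imaginary parts of all $\zeta_\ell$ belong to $J_{-k}H$. Hence $\eta_w(0)=J_{-k}g_w$ for some $g_w\in H$, and $\tilde y(0)=J_0\sum_{|w|=k}V_wg_w$.

The remainder $\sqrt j\,e_0(0)$ is orthogonal to $J_0\Pi_1H$. Thus $V_w^*Z=g_w$ for $|w|=k$, and
$$S_k^{\Psi_{\tilde R}+j\Psi_0}(\xi^1,\dots,\xi^k)=\Big\|\sum_w\xi_wg_w\Big\|^2=\sum_{v,w}\xi_v\xi_w\,E[\eta_v(0)\eta_w(0)].$$
This is the polynomial $\tilde R(0,0)$. By (A.5), $\tilde R\in\mathcal U_j$, and density is proved.

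By Baire's theorem, there is an $R\in\bigcap_j\mathcal U_j$. The sequence $\Psi=\Psi_R+\Psi_0$ is coercive and belongs to $\mathcal C(\nu)$. Let $\Psi'$ be any positive definite sequence that agrees with $\Psi$ on $\Sigma^+$. Then $\Psi'=\Psi_R+\lambda\Psi_0$ for a real $\lambda$. For $j\ge\lambda$, formula (6) gives $S_k^{\Psi'}\ge S_k^{\Psi_R+j\Psi_0}$. Therefore
$$\sup_kE_{\nu'}\big[(S_k^{\Psi'}-j)^+\big]>\tfrac12$$
for all large $j$. The sequence $S_k^{\Psi'}$ is not uniformly integrable under $\nu'$, and Theorem 1 gives $\Psi'\notin\mathcal C(\nu')$. ∎

*Proof of Theorem 4, part 2.* Fix $\beta\in(r,3)$ and a nonzero smooth even function $\chi\ge0$ supported in $[-1,1]$. Put
$$\theta=-|\cdot|^{3-\beta}*\chi^{(4)} .$$
This function is smooth and even. For $|u|>1$,
$$\theta(u)=\beta(\beta-1)(\beta-2)(3-\beta)\int|u-v|^{-1-\beta}\chi(v)\,dv>0 .$$
In particular, $\int(1+|u|^r)|\theta(u)|\,du<\infty$.

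For $0<p<2$, we have $|u|^p=c_p\int_{\mathbb R}(1-\cos su)|s|^{-1-p}ds$ with $c_p>0$. If $\phi$ is even, $\int\phi=0$ and $\int(1+u^2)|\phi|<\infty$, it follows that
$$(|\cdot|^p*\phi)(u)=-c_p\int_{\mathbb R}\cos(su)\,\hat\phi(s)\,|s|^{-1-p}ds.\tag{A.7}$$
Take $p=3-\beta$ and $\phi=\chi^{(4)}$. Fourier inversion shows that $\hat\theta(s)$ is a positive multiple of $|s|^\beta\hat\chi(s)$. This is $o(s^2)$ at zero, so the moments of $\theta$ of orders $0$, $1$ and $2$ vanish.

Next take $\phi=\theta$ and $\beta-1<p<2$ in (A.7). Recall the Riesz potential formula: for $0<\lambda<1$, the inverse Fourier transform of $|s|^{-\lambda}\hat\chi(s)$ is a positive multiple of $|\cdot|^{\lambda-1}*\chi$. With $\lambda=p+1-\beta$, it gives
$$|\cdot|^p*\theta\le0\qquad(\beta-1<p<2).\tag{A.8}$$

Under $\nu'$, let $\mu_2,\dots,\mu_d$ be independent and uniform on $[-\sqrt3,\sqrt3]$. Define $\nu$ by adding a small positive multiple of $\theta$ to the density of $\mu_2$. The new density is nonnegative, since $\theta$ is bounded on $[-1,1]$ and positive outside. Both laws are white and have finite $r$-th moments, and $\nu\ne\nu'$.

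By (A.8), for all real $g,g'$,
$$E_\nu\|g+\mu_2g'\|^p\le E_{\nu'}\|g+\mu_2g'\|^p .$$
The same holds for vectors $g,g'$ of a Hilbert space. Indeed, on their span, $\|x\|^p$ is a constant multiple of $E|\langle x,\gamma\rangle|^p$ for a standard normal vector $\gamma$.

Let $\Psi\in\mathcal C(\nu)$. Its martingale $M_k$ is the squared Hilbert-Schmidt norm of a function that is affine in each $\mu_2(-j)$. Changing the laws of these variables one at a time gives
$$E_\nu M_k^{p/2}\le E_{\nu'}M_k^{p/2}.$$
Under either law, the variables $M_k^{p/2}$ are bounded in $L^{2/p}$, so we may let $k\to\infty$. Then let $p\uparrow2$, using the bound $M_\infty^{p/2}\le1+M_\infty$. We obtain
$$M_0=E_\nu M_\infty\le E_{\nu'}M_\infty\le M_0 .$$
By Theorem 1, $\Psi\in\mathcal C(\nu')$. The inclusion $\mathcal C(\nu)\subseteq\mathcal C(\nu')$ is strict by part 1, applied with the bounded law $\nu'$ in the role of $\nu$. ∎
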